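\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\bar{\mathcal Q}}
\newcommand{\M}{\mathbb M_N}
\newcommand{\I}{\mathbb I}
\newcommand{\hs}{\widehat\sigma_N}

\begin{document}
\title{\bf Targeted Inference for a Single Time-Series beyond Sequential Bracketing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an adaptive trial on one individual, whose future contexts respond to past treatments and outcomes. Malenica, Bibaut and van der Laan proved that the targeted maximum likelihood estimator (TMLE) of the average context-specific mean outcome is asymptotically normal, under a sequential bracketing condition and stabilization of the conditional variances. They left open the Highly Adaptive Lasso (HAL) class with continuous contexts. We replace sequential bracketing by a strictly weaker convex hull condition, which is also necessary for the tightness and equicontinuity of the underlying process when contexts are nonrandom. We then settle the HAL problem by an exact series test. If intervals of length $2^{-l}$ hold at most a fraction $\omega(l)$ of each context coordinate, asymptotic normality follows from $\sum_l\sqrt{\omega(l)/l}<\infty$, with no mixing or stationarity. If the series diverges, it can fail even for a uniformly consistent initial estimator. Lastly, we drop the complexity, convergence and stabilization conditions altogether, and bound the distance from the studentized TMLE to a normal variable by an explicit statistic. A lower bound shows that this statistic responds to a change of variance at the optimal order.
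\end{abstract}

\noindent{\it Keywords:} Adaptive design, Time-Series, Martingale processes, Highly Adaptive Lasso, Targeted Maximum Likelihood Estimation.

\section{Introduction}

Mobile health technology makes it possible to randomize one person many times, and to learn a treatment rule for that person while the trial runs. Malenica, Bibaut and van der Laan (2021), henceforth MBL, proposed to evaluate such a rule by its mean outcome, averaged over the contexts that the person actually experienced. Their main result (their Theorem 5) is the asymptotic normality of a TMLE of this average. It assumes positivity, convergence of the outcome regression, stabilization of the conditional variances, and a bound on sequential bracketing entropy. The last two conditions restrict dynamics that the experimenter does not control. MBL discuss the entropy bound for H\"older classes and for discrete contexts. They leave open the HAL class of van der Laan (2017) with continuous contexts.

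Much of the later work concerns independent contexts. Hadad et al.\ (2021) and Bibaut et al.\ (2021a) stabilize the variance by reweighting, which here would change the target. Zhang and van der Laan (2025) and Shen et al.\ (2026) weaken the stabilization of the design, for classes with bounded sup-norm entropy integral and for linear sieves respectively. Li and Zhao (2026) allow nonexchangeable units and avoid entropy conditions by fitting regressions on past data only, but need the conditional variance to concentrate. Saco (2026) states a studentized limit theorem without stabilization for independent arrivals; we show that in our setting studentization alone does not give uniform validity. Confidence sequences cover a moving average without stabilization, at more than the Wald length (Waudby-Smith et al., 2022). Finite-sample intervals of Wald length are known for a mean that is constant in time (Austern and Mackey, 2022; Martinez-Taboada and Ramdas, 2026).

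For martingale processes, the closest complexity measures are the partitioning entropy of Nishiyama (2000), the sequential covers of Rakhlin et al.\ (2015), and the sequential majorizing measures of Block et al.\ (2021). Escanciano (2007) treats processes indexed by orthants, Bibaut et al.\ (2021b) work under mixing, and Haghtalab et al.\ (2021) assume bounded conditional densities. The HAL problem calls for equicontinuity over the convex hull of the orthants, in a random empirical norm that need not converge.

This article makes three contributions. First, we prove asymptotic normality of the TMLE under a hull condition that is strictly weaker than sequential bracketing (Theorems \ref{thm:equi} and \ref{thm:main}). Second, we determine exactly how much clustering of the contexts the HAL class tolerates (Theorem \ref{thm:hal}). In particular, the ergodicity and mixing conditions considered by MBL are neither needed nor sufficient. Third, we give a finite-sample normal approximation with an observable error, which needs only positivity (Theorems \ref{thm:couple} and \ref{thm:lower}).

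Section \ref{sec:form} formulates the problem and Section \ref{sec:tmle} recalls the estimator. Section \ref{sec:theory} contains the asymptotic theory, Section \ref{sec:hal} treats the HAL class, and Section \ref{sec:finite} treats inference without stabilization. We conclude in Section \ref{sec:concl}. The longer proofs are in the appendix.

\section{Statistical Formulation of the Problem}\label{sec:form}

\subsection{Data and model}

We observe $O(0),\dots,O(N)$. For $t\ge1$, the record $O(t)=(A_t,Y_t,W_t)$ consists of a treatment $A_t\in\{0,1\}$, an outcome $Y_t\in[0,1]$ and covariates $W_t$. Let $\F_t=\sigma(O(0),\dots,O(t))$. A sequence $(u_t)$ is \emph{predictable} if each $u_t$ is $\F_{t-1}$-measurable. The context $C_t$ and the recommended treatment $d_t$ are predictable; for instance, $d_t$ may be the current estimate of the optimal rule. The probability $g_t=P(A_t=d_t\mid\F_{t-1})$ is known, and
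\[
E[Y_t\mid\F_{t-1},A_t]=\bar Q_0(C_t,A_t)
\]
for a function $\bar Q_0$ common to all $t$. The mechanism generating $W_t$ is unrestricted.

\begin{assumption}[Positivity]\label{a:pos}
There is a known $b\ge1$ such that $g_t\ge1/b$ for all $t$.
\end{assumption}

\noindent The sampling scheme of MBL satisfies this with $b=2$.

\subsection{Target parameter}

We identify a function $Q$ with the sequence $Q_t=Q(C_t,d_t)$, and write $\mu_t=\bar Q_0(C_t,d_t)$. With $\bar\Psi(Q)=N^{-1}\sum_{t=1}^NQ_t$, the target is $\bar\Psi(\bar Q_0)$. We also write
\[
H_t=\frac{\I(A_t=d_t)}{g_t},\qquad \|u\|_N^2=\frac1N\sum_{t=1}^Nu_t^2,\qquad \|u\|_{1,N}=\frac1N\sum_{t=1}^N|u_t|.
\]
The standard normal density, upper tail and quantiles are $\varphi$, $\bar\Phi$ and $q_\alpha$. Statements about suprema are in outer probability.

\section{Targeted Maximum Likelihood Estimator}\label{sec:tmle}

The TMLE updates an initial estimator $\bar Q_N$, fitted on the whole series, to a solution $\bar Q_N^*$ of
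\begin{equation}\label{eq:score}
\sum_{t=1}^NH_t(Y_t-\bar Q^*_{N,t})=0,
\end{equation}
and reports $\bar\Psi(\bar Q_N^*)$. MBL use a logistic update with covariate $H_t$. Our general results need only that \eqref{eq:score} holds with probability tending to one. Where a specific update is needed, we use $H_t$ as a weight:
\begin{equation}\label{eq:update}
\bar Q_N^*=F(\bar Q_N,\theta_N),\qquad F(q,\theta)=\frac{qe^\theta}{1+q(e^\theta-1)},
\end{equation}
with $\theta_N$ solving \eqref{eq:score}. The two updates give the same estimate when $g_t$ is constant.

\section{Asymptotic normality of the TMLE}\label{sec:theory}

\subsection{Decomposition of the TMLE}

Let $\Q$ be a class of $[0,1]$-valued functions and fix $\bar Q_1\in\Q$. As in MBL, equation \eqref{eq:score} gives $\bar\Psi(\bar Q_N^*)-\bar\Psi(\bar Q_0)=M_{1,N}+M_{2,N}$, where
\[
M_{1,N}=\frac1N\sum_{t=1}^N\{\bar Q_{1,t}+H_t(Y_t-\bar Q_{1,t})-\mu_t\},\qquad
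M_{2,N}=\frac1N\sum_{t=1}^N(H_t-1)(\bar Q_{1,t}-\bar Q^*_{N,t}).
\]

\subsection{Analysis of the first term}

Let $v_t=\mathrm{Var}(H_t(Y_t-\bar Q_{1,t})\mid\F_{t-1})$ and $\sigma_N^2=N^{-1}\sum_{t\le N}v_t$.

\begin{assumption}[Slowly varying variance]\label{a:var}
We have $1/\sigma_N=O_P(1)$, and $\sigma_{\lfloor sN\rfloor}/\sigma_N\to1$ in probability for every $s\in(0,1)$.
\end{assumption}

\noindent MBL assume that $\sigma_N$ tends to a positive constant. Assumption \ref{a:var} also allows a random limit, a case that is classical (Hall and Heyde, 1980), or no limit at all.

\begin{theorem}\label{thm:first}
Under assumptions \ref{a:pos} and \ref{a:var}, $\sqrt NM_{1,N}/\sigma_N\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

\subsection{Negligibility of the second term}

Our complexity condition is a sequential version of the convex hull description of bounded Gaussian processes due to Talagrand (1987). Put $\lambda_i=\log(i+2)$.

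\begin{assumption}[Sequential hull condition]\label{a:hull}
For every $\gamma>0$ there is an integer $n$ such that, for all large $N$, there are predictable sequences $\phi_1,\dots,\phi_n$ and $\psi_1,\psi_2,\dots$ for which the following holds with probability at least $1-\gamma$. We have $\|\phi_l\|_N\le n$ and $\|\psi_i\|_N\le\gamma/\sqrt{\lambda_i}$ for all $l$ and $i$, and every $Q\in\Q$ can be written as
\begin{equation}\label{eq:hull}
Q=\sum_{l=1}^na_l\phi_l+\sum_{i\ge1}c_i\psi_i+w,
\end{equation}
with $\sum_l|a_l|\le1$, $\sum_i|c_i|\le1$, $\max_t|w_t|\le n$ and $\sqrt N\|w\|_{1,N}\le\gamma$.
\end{assumption}

\noindent The coefficients and the remainder $w$ may depend on the whole series.

\begin{theorem}[Equicontinuity]\label{thm:equi}
Let $\zeta_t$ be martingale differences for $(\F_t)$ with $|\zeta_t|\le1$, possibly depending on $N$, and let $\M(u)=N^{-1/2}\sum_{t\le N}\zeta_tu_t$.

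(a) Under assumption \ref{a:hull}, $\sup_{Q\in\Q}|\M(Q)|=O_P(1)$, and for every sequence $r_N\to0$,
\[
\sup\{|\M(Q-Q')|:Q,Q'\in\Q,\ \|Q-Q'\|_N\le r_N\}=o_P(1).
\]

(b) Suppose that $(C_t,d_t)$ is nonrandom, $g_t=1/2$ and $\zeta_t=H_t-1$. Then the two conclusions of (a) imply assumption \ref{a:hull}.
\end{theorem}

For comparison, a sequential $r$-bracketing in the sense of MBL is a finite list of pairs of adapted sequences $(\Lambda,\Upsilon)$, each satisfying $N^{-1}\sum_tE[(\Upsilon_t-\Lambda_t)^2\mid\F_{t-1}]\le r^2$. Each $Q\in\Q$ must be assigned a pair with $\Lambda_t\le H_t(\bar Q_{1,t}-Q_t)\le\Upsilon_t$ for all $t$. Let $\mathcal N_N(r)$ be the least length of such a list. Their sequential Donsker condition is that $J_N(r)=\int_0^r\sqrt{\log(1+\mathcal N_N(u))}\,du$ tends to zero with $r$, uniformly in $N$.

\begin{lemma}\label{lem:mbl}
The sequential Donsker condition implies assumption \ref{a:hull}.
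\end{lemma}

The converse is false. Take independent uniform contexts and the thresholds $\I(c\ge u)$, $u\in[0,1]$. Any two thresholds are at $\|\cdot\|_N$-distance one with positive probability, so by Jensen's inequality they cannot share a bracket of size $r<1$. Thus $\mathcal N_N(r)=\infty$, whereas assumption \ref{a:hull} holds by Lemma \ref{lem:lag} and Theorem \ref{thm:hal} below.

\begin{assumption}[Convergence of the outcome model]\label{a:conv}
We have $P(\bar Q_N^*\in\Q)\to1$ and $\|\bar Q_N^*-\bar Q_1\|_N=o_P(1)$.
\end{assumption}

\subsection{Asymptotic normality theorem}

\begin{theorem}[Asymptotic normality of the TMLE]\label{thm:main}
Under assumptions \ref{a:pos}--\ref{a:conv},
\[
\sigma_N^{-1}\sqrt N\{\bar\Psi(\bar Q_N^*)-\bar\Psi(\bar Q_0)\}\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

\begin{proof}
Choose $r_N\to0$ with $P(\|\bar Q_N^*-\bar Q_1\|_N>r_N)\to0$. Theorem \ref{thm:equi}(a) with $\zeta_t=(H_t-1)/b$ gives $M_{2,N}=o_P(N^{-1/2})$. Now apply Theorem \ref{thm:first}.
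\end{proof}

By Lemma \ref{lem:mbl}, this contains the main theorem of MBL. By assumption \ref{a:conv} and the martingale law of large numbers, their variance estimator $N^{-1}\sum_tH_t^2(Y_t-\bar Q^*_{N,t})^2$ equals $\sigma_N^2+\|\bar Q_1-\bar Q_0\|_N^2+o_P(1)$. The Wald interval is therefore asymptotically valid, and is exact when $\bar Q_1=\bar Q_0$.

\section{The HAL class}\label{sec:hal}

Let $C_t\in[0,1]^p$. The HAL class $\mathcal H_R$ consists of the $[0,1]$-valued functions
\[
Q(c,a)=\int_{[0,1]^p}\I(c\ge u)\,d\nu_a(u),
\]
where $\nu_0,\nu_1$ are signed measures of total variation at most $R$ and the inequality is coordinatewise. Throughout, $\omega$ is a positive nonincreasing sequence.

\begin{definition}
The contexts are \emph{$\omega$-spread} if there are a finite set $\mathcal E$ and positive numbers $\kappa_N=o(N^{-1/2})$ such that, with probability tending to one,
\[
N^{-1}\#\{t\le N:C_{t,i}\in I\setminus\mathcal E\}\le\omega(l)+\kappa_N
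\]
for all coordinates $i$, all $l\ge1$ and all intervals $I$ of length at most $2^{-l}$.
\end{definition}

\noindent The set $\mathcal E$ accommodates discrete coordinates. Only one-dimensional marginals enter the definition.

\begin{lemma}\label{lem:lag}
Suppose that $l\omega(l)\to0$ and that, for a fixed lag $k$, $P(C_{t,i}\in I\setminus\mathcal E\mid\F_{t-k})\le\omega(l)$ for all $t\ge k$ and all $i,l,I$ as above. Then the contexts are $K\omega$-spread for a constant $K$.
\end{lemma}

\begin{theorem}[Series test for the HAL class]\label{thm:hal}
Consider the condition
\begin{equation}\label{eq:series}
\sum_{l\ge1}\sqrt{\omega(l)/l}<\infty.
\end{equation}

(a) If the contexts are $\omega$-spread and \eqref{eq:series} holds, then every $\mathcal H_R$ satisfies assumption \ref{a:hull}. Suppose also that $\bar Q_0\in\mathcal H_R$ is bounded away from $0$ and $1$, and that assumptions \ref{a:pos} and \ref{a:var} hold with $\bar Q_1=\bar Q_0$. Let $\bar Q_N$ minimize $\sum_tH_t(Y_t-Q_t)^2$ over $\mathcal H_R$. Then the TMLE \eqref{eq:update} satisfies the conclusion of Theorem \ref{thm:main}.

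(b) Suppose that \eqref{eq:series} fails, $\omega(l)\to0$ and $2^{-l/2}\le\omega(l)\le1$. Then there is a time-series with $p=1$, $d_t=1$, $g_t=1/2$ and independent Bernoulli$(1/2)$ outcomes, with the following properties.
\begin{enumerate}
\item The contexts are $K\omega$-spread for a constant $K$, and each is uniform on $[0,1]$. Their maximal correlations satisfy $\sup_t\sum_{s\le N}\rho(C_t,C_{t+s})=o(N)$.
\item There are initial estimators $\bar Q_N\in\mathcal H_2$ converging uniformly to $\bar Q_0$ for which assumptions \ref{a:pos}, \ref{a:var} and \ref{a:conv} hold with $\Q=\mathcal H_2$ and $\bar Q_1=\bar Q_0$, but $\sqrt N\{\bar\Psi(\bar Q_N^*)-\bar\Psi(\bar Q_0)\}\to-\infty$ in probability.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:lag}, part (a) applies whenever each continuous coordinate has a bounded conditional density given the history a fixed number of steps earlier. It allows much more clustering than that: for $\omega(l)\asymp l^{-1}(\log l)^{-\beta}$, condition \eqref{eq:series} holds exactly when $\beta>2$. The restriction $\omega(l)\ge2^{-l/2}$ in (b) does not affect the convergence of the series.

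The contexts in (b) satisfy the marginal convergence and mixing conditions of MBL (their Assumptions 7 and 8). The estimators are step functions with at most two jumps, a class with logarithmic bracketing entropy under every measure. Hence a bound on bracketing entropy under the empirical law of the contexts, which is the route MBL suggest, cannot suffice by itself.

\section{Inference without variance stabilization}\label{sec:finite}

\subsection{A normal approximation with observable error}

In this section $\Q$ is any class containing $\bar Q_0$. Let $m$ and $f$ be arbitrary predictable $[0,1]$-valued sequences, typically both equal to the predictions of an online learner. Define
\[
X_t=m_t+H_t(Y_t-m_t),\quad \widehat\Psi_N=\frac1N\sum_{t}X_t,\quad \hs^2=\frac1N\max\Big\{1,\sum_t(X_t-f_t)^2\Big\}.
\]

We cut time into blocks that are short at both ends. For $N\ge3$, take the largest $h$ with $2^{h+2}-1\le N$, and start from the lengths $1,2,\dots,2^h,2^h,\dots,2,1,1$. Insert the powers of two in the binary expansion of $N-2^{h+2}+1$ into the increasing run, keeping it sorted. This gives consecutive blocks $I_1,\dots,I_J$ with lengths $\ell_j$. Each length occurs at most four times, and with $k_j=\sum_{i>j}\ell_i$,
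\begin{equation}\label{eq:blocks}
\ell_1=\ell_J=1,\qquad \ell_{j+1}\le2\ell_j\ \text{ and }\ \ell_j\le k_j\quad(j<J).
\end{equation}
Let $U_j=\sum_{t\in I_j}(X_t-f_t)^2$ and $L_j=\inf_{Q\in\Q}\sum_{t\in I_j}(X_t-Q_t)^2$, assumed measurable. The statistic
\[
\rho_j=\max\Big\{\frac{U_j}{\ell_j\hs^2}-1,\ 1-\frac{L_j}{\ell_j\hs^2},\ 0\Big\}
\]
measures how far the variance in block $j$ may be from the overall variance. For $\epsilon\in(0,1)$, put $\hat\imath=1+\lfloor\log_2(b^2/\hs^2)\rfloor$ and
\[
x_j=\log\frac{8\hat\imath(\hat\imath+1)N}{\epsilon\ell_j},\qquad
\Delta_N=\frac{46}{\sqrt N}\sum_{j=1}^J\Big(\rho_j\sqrt{\ell_jx_j}+\frac{4bx_j}{\hs}\Big).
\]

\begin{theorem}\label{thm:couple}
Under assumption \ref{a:pos}, for every $N\ge3$ there is a variable $G\sim\mathcal N(0,1)$ on an extension of the probability space such that
\[
P\Big(\big|\hs^{-1}\sqrt N\{\widehat\Psi_N-\bar\Psi(\bar Q_0)\}-G\big|\le\Delta_N\Big)\ge1-\epsilon.
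\]
\end{theorem}

\noindent The same bound holds for the TMLE, with $\Delta_N$ replaced by $\Delta_N^*=\Delta_N+\sqrt N|\bar\Psi(\bar Q_N^*)-\widehat\Psi_N|/\hs$.

\begin{corollary}\label{cor:ci}
Let $0<\epsilon<\alpha<1$ and $z=q_{1-(\alpha-\epsilon)/2}$. Under assumption \ref{a:pos}, both intervals
\begin{equation}\label{eq:ci}
\widehat\Psi_N\pm(z+\Delta_N)\hs/\sqrt N,\qquad \bar\Psi(\bar Q_N^*)\pm(z+\Delta_N^*)\hs/\sqrt N
\end{equation}
have coverage at least $1-\alpha$ for every $N\ge3$. If also assumptions \ref{a:var}--\ref{a:conv} hold and $\|m-\bar Q_1\|_N+\|f-\bar Q_0\|_N=o_P(1)$, then $\Delta_N^*\to0$ and $\hs/\sigma_N\to1$ in probability.
\end{corollary}

\subsection{Optimality of the correction}

Let $\mathcal P$ be the set of time-series with contexts in $\{0,1,2\}$, $d_t=1$ and $g_t=1/2$. Take $\Q$ unrestricted and $m_t=f_t=1/2$. Fix $\eta\in(0,1/2]$ and $\varrho\in(0,1]$, and let $r_0=r_1=1$ and $r_2=1+\varrho$. Under $P_k$, $k=1,2$, the context is $0$ until time $\lfloor(1-\eta)N\rfloor$ and $k$ afterwards. In context $c$ the outcome is $1/2\pm r_c/4$, with an independent fair sign. So the variance is constant under $P_1$ and rises near the end under $P_2$. We measure half-lengths in units of $(8N)^{-1/2}$, the standard error under $P_1$.

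\begin{theorem}\label{thm:lower}
There are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that the following holds whenever $0<\epsilon\le(\varrho\eta)^2$ and $\eta\log(1/\epsilon)\le c_\alpha$.

(a) Up to $o_P(1)$, the first interval in \eqref{eq:ci} has half-length $z$ under $P_1$, and at most $z+C_\alpha\varrho\sqrt{\eta\log(1/\epsilon)}$ under $P_2$.

(b) No sequence of intervals, randomized or not, with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P$ has half-length, up to $o_P(1)$, at most $z$ under $P_1$ and at most $z+\frac18\varrho\sqrt{\eta\log(1/\epsilon)}$ under $P_2$.
\end{theorem}

\noindent For small $\eta$ the Wald interval meets both length bounds in (b), so it is not uniformly valid over $\mathcal P$.

\section{Conclusions}\label{sec:concl}

The remainder of the single time-series TMLE can be controlled without sequential bracketing and without mixing. For the HAL class, what matters is how tightly the contexts can cluster, and \eqref{eq:series} is the exact boundary. When the asymptotic conditions are in doubt, the error of the normal approximation can be bounded from the data.

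Three limitations remain. The necessity of the hull condition is proved only for nonrandom contexts. The counterexample in Theorem \ref{thm:hal}(b) uses a specially chosen initial estimator, so a particular fitting method might tolerate more clustering. Finally, the constants in $\Delta_N$ are not optimized, and the intervals \eqref{eq:ci} will be wide for series of moderate length.

\section{Appendix}

Below, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem \ref{thm:equi}}

\paragraph{Part (a).} For predictable $u$, Hoeffding's lemma gives $E\exp\{\theta\M(u)-\theta^2\|u\|_N^2/2\}\le1$. Hence, for nonrandom $s,x>0$,
\begin{equation}\label{eq:azuma}
P(|\M(u)|>s\sqrt{2x},\ \|u\|_N\le s)\le2e^{-x}.
\end{equation}
Fix $\gamma\in(0,1)$, put $x=\log(1/\gamma)$, and work on the event in assumption \ref{a:hull}. Note that $\lambda_i\ge1$ and $\sum_ie^{-2\lambda_i}<0.4$. Apply \eqref{eq:azuma} to $\psi_i$ with $x+2\lambda_i$ in place of $x$, and to $\phi_l$ with $x+\log(2n)$. Outside an event of probability $2\gamma$, for all $i$ and $l$,
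\begin{equation}\label{eq:atoms}
|\M(\psi_i)|\le\gamma\sqrt{2x+4},\qquad|\M(\phi_l)|\le D:=n\sqrt{2x+2\log(2n)}.
\end{equation}
Since $|\M(w)|\le\sqrt N\|w\|_{1,N}\le\gamma$, the first claim follows.

For the second claim we use a weighted form of Maurey's sampling argument (Pisier, 1981; compare Carl et al., 1999). Fix an integer $k$ so large that
\[
n^2/k\le\gamma/(2\sqrt k),\qquad nD/k\le\gamma,\qquad10(2k+1)^ne^{-k}\le\gamma.
\]
Let $\mathcal U$ be the nonrandom collection of predictable sequences
\[
\sum_l\tilde a_l\phi_l+\frac1k\sum_{j=1}^r\pm\lambda_{i_j}\psi_{i_j},
\qquad\tilde a_l\in k^{-1}\mathbb Z\cap[-1,1],\quad r\ge0,\quad\sum_j\lambda_{i_j}\le2k.
\]
Each admissible signed word $(\pm i_1,\dots,\pm i_r)$ has $\prod_je^{-2\lambda_{i_j}}\ge e^{-4k}$, and these products sum to at most $\sum_r0.8^r=5$. So $|\mathcal U|\le5e^{4k}(2k+1)^n$. By \eqref{eq:azuma} with $5k$ in place of $x$, outside an event of probability $\gamma$,
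\begin{equation}\label{eq:local}
|\M(\tilde u)|\le2\sqrt{10}\,\gamma\quad\text{for all }\tilde u\in\mathcal U\text{ with }\|\tilde u\|_N\le2\gamma/\sqrt k.
\end{equation}

Now fix the data and $Q,Q'$ with $\|Q-Q'\|_N\le r_N$. The sequence $u=(Q-Q')/2$ has a representation \eqref{eq:hull}. Let $\psi=\sum_ic_i\psi_i$. Draw independent Poisson variables $\Pi_i$ with means $k|c_i|/\lambda_i$, and set $\tilde\psi=k^{-1}\sum_i\mathrm{sign}(c_i)\Pi_i\lambda_i\psi_i$. With respect to these draws,
\[
E\|\tilde\psi-\psi\|_N^2=\frac1k\sum_i|c_i|\lambda_i\|\psi_i\|_N^2\le\frac{\gamma^2}k,\qquad E\sum_i\Pi_i\lambda_i\le k.
\]
Some realization therefore has both $\|\tilde\psi-\psi\|_N^2\le2\gamma^2/k$ and $\sum_i\Pi_i\lambda_i\le2k$. Round each $a_l$ to $\tilde a_l\in k^{-1}\mathbb Z$ and put $\tilde u=\sum_l\tilde a_l\phi_l+\tilde\psi\in\mathcal U$. Since $\|w\|_N^2\le n\gamma/\sqrt N$, for large $N$ we have
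\[
\|\tilde u\|_N\le r_N+\|w\|_N+n^2/k+\gamma\sqrt{2/k}\le2\gamma/\sqrt k.
\]
By \eqref{eq:atoms} and \eqref{eq:local},
\[
|\M(u)|\le|\M(\tilde u)|+\frac{nD}k+|\M(\tilde\psi)|+|\M(\psi)|+|\M(w)|\le\gamma\big(9+3\sqrt{2x+4}\big).
\]
This holds for all such $Q,Q'$ with probability at least $1-4\gamma$, and the bound tends to zero with $\gamma$.

\paragraph{Part (b).} The $\zeta_t$ are independent fair signs. For $T\subset\mathbb R^N$, let $\mathsf b(T)=E\sup_{u\in T}|\M(u)|$, and define $\mathsf g(T)$ in the same way with standard normal multipliers. We use two published results, with universal constants.
\begin{itemize}
\item (Bednorz and Lata{\l}a, 2014.) There are $T_1,T_2$ with $T\subset T_1+T_2$, $\sup_{w\in T_1}\sqrt N\|w\|_{1,N}\le C\mathsf b(T)$ and $\mathsf g(T_2)\le C\mathsf b(T)$.
\item (Talagrand, 1987.) There are vectors with $\|\psi_i\|_N\le C\mathsf g(T)/\sqrt{\lambda_i}$ such that each $u\in T$ equals $\sum_ic_i\psi_i$ with $\sum_i|c_i|\le1$.
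\end{itemize}
If $T\subset[-1,1]^N$, clip the coordinates of the elements of $T_2$ to $[-1,1]$. This map is a contraction fixing zero, so by the Sudakov--Fernique inequality it increases $\mathsf g(T_2)$ by at most a factor of two. The new remainders are no larger coordinatewise, and are bounded by $2$. Thus every $u\in T$ can be written as
\begin{equation}\label{eq:BL}
u=\sum_ic_i\psi_i+w,\quad \|\psi_i\|_N\le\frac{C\mathsf b(T)}{\sqrt{\lambda_i}},\quad\sqrt N\|w\|_{1,N}\le C\mathsf b(T),
\end{equation}
with $\sum_i|c_i|\le1$ and $\max_t|w_t|\le2$.

By the Kahane--Khintchine and Paley--Zygmund inequalities, $\sup_T|\M|\ge\mathsf b(T)/2$ with probability at least a universal constant. The conclusions of (a) therefore give $\mathsf b(\Q)=O(1)$ and
\[
\lim_{r\to0}\limsup_N\mathsf b(T_r)=0,\qquad T_r=\{Q-Q':\|Q-Q'\|_N\le r\}.
\]
Given $\gamma$, choose $r$ with $C\mathsf b(T_r)\le\gamma$ for large $N$. Apply \eqref{eq:BL} to $\Q$. There $\|w\|_N\to0$ uniformly, so truncating the series and rounding its coefficients shows that $\Q$ has an $r$-net $\phi_1,\dots,\phi_n\in\Q$, with $n\ge2$ independent of large $N$. Applying \eqref{eq:BL} to $T_r$ now gives \eqref{eq:hull}. \qed

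\subsection{Verifying the hull condition}

\begin{lemma}\label{lem:nets}
Let $\mathcal D$ be a class of $[0,1]$-valued sequences such that, on every path, $\Q$ lies in $R$ times the absolutely convex hull of $\mathcal D$. Suppose there are $K\ge1$, integers $s_N\to\infty$, numbers $e_{s,N}>0$ and $\delta_N\to0$, and nonrandom collections $\mathcal A_{s,N}$ of at most $\exp(K2^s)$ predictable $[0,1]$-valued sequences, such that:
\begin{enumerate}
\item $\lim_{s_0\to\infty}\limsup_N\sum_{s=s_0}^{s_N}2^{s/2}e_{s,N}=0$;
\item with probability tending to one, every $u\in\mathcal D$ has approximants $u^s\in\mathcal A_{s,N}$ with $\|u-u^s\|_N\le e_{s,N}$ for $1\le s\le s_N$, and $\sqrt N\|u-u^{s_N}\|_{1,N}\le\delta_N$.
\end{enumerate}
Then assumption \ref{a:hull} holds.
\end{lemma}

\begin{proof}
Let $\bar e_s=e_{s,N}+e_{s+1,N}$ and $S=\sum_{s_0\le s<s_N}2^{s/2}\bar e_s$. Choose $s_0$ so that $2RS\sqrt K\le\gamma$ for large $N$. For $s_0\le s<s_N$, take each difference of an element of $\mathcal A_{s+1,N}$ and an element of $\mathcal A_{s,N}$. Set it to zero from the first time at which its running sum of squares would exceed $N\bar e_s^2$, and multiply it by $RS/(2^{s/2}\bar e_s)$. The result is predictable, with norm at most $RS2^{-s/2}$. List these sequences as $\psi_1,\psi_2,\dots$ in order of increasing $s$. At level $s$ we have $\lambda_i\le4K2^s$, so $\|\psi_i\|_N\le\gamma/\sqrt{\lambda_i}$.

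Let the $\phi_l$ list $R\mathcal A_{s_0,N}$, take $n\ge\max\{2R,\exp(K2^{s_0})\}$, and pad both lists with zeros. On the event in item 2, the differences $u^{s+1}-u^s$ are not truncated. Hence, for large $N$,
\[
Ru=Ru^{s_0}+\sum_{s_0\le s<s_N}R(u^{s+1}-u^s)+R(u-u^{s_N})
\]
has the form \eqref{eq:hull}, with coefficients $2^{s/2}\bar e_s/S$. That form is preserved by absolutely convex combinations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mbl}]
Let $(\Lambda,\Upsilon)$ be the $r$-bracket of $Q$. By Jensen's inequality, the predictable sequence $\bar Q_{1,t}-E[\Lambda_t\mid\F_{t-1}]$, clipped to $[0,1]$, is within $r$ of $Q$ in $\|\cdot\|_N$. Let $e'_s=\inf\{r:\log\mathcal N_N(r)\le2^s\}$. Since $2^{s/2}\min(e'_s,r)\le J_N(r)$, we have $e'_s\to0$ uniformly in $N$. Also
\[
\sum_{s\ge s_0}2^{s/2}e'_s\le4\sum_{s\ge s_0}2^{s/2}(e'_s-e'_{s+1})\le4J_N(e'_{s_0}).
\]
Apply Lemma \ref{lem:nets} with $\mathcal D=\Q$, $e_{s,N}=e'_s+2^{-s}$, and $s_N$ so large that $\sqrt Ne_{s_N,N}\to0$.
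\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lag}]
Fix a coordinate, a closed dyadic interval $I$ of length $2^{-l}$, and a residue class modulo $k$. Let $\Gamma$ count the times $k\le t\le N$ in that class with $C_{t,i}\in I\setminus\mathcal E$. Successive conditioning gives $Ee^\Gamma\le\exp\{2\omega(l)\lceil N/k\rceil\}$. Since $\sum_l2^le^{-l}<\infty$, with probability $1-O(1/N)$ all these counts are at most $2\omega(l)\lceil N/k\rceil+l+\log N$. Any interval of length at most $2^{-l}$ is covered by two dyadic ones. As $l\omega(l)\to0$, we can choose $l_N=o(\sqrt N)$ with $\omega(l_N)=o(N^{-1/2})$. Using the bound at level $\min(l,l_N)$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hal}}

\paragraph{Part (a).} Let $\mathcal D$ consist of the sequences $\I(d_t=a)\I(C_t\ge u)$. On each path $\mathcal D$ is finite, and $\mathcal H_R$ lies in $2R$ times its absolutely convex hull. Let $\mathcal A_{s,N}$ consist of those members for which each coordinate of $u$ lies in $\mathcal E$ or is a multiple of $2^{-2^s}$. Its logarithmic size is $O(2^s)$.

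Round $u$ up to the nearest such point $u'$. The two sequences differ at $t$ only if some $C_{t,i}$ lies in $[u_i,u_i')$, which has length at most $2^{-2^s}$ and misses $\mathcal E$. So they differ at a fraction at most $p\{\omega(2^s)+\kappa_N\}$ of times. Let $s_N$ be the first $s$ with $\omega(2^s)\le\kappa_N$. Item 2 of Lemma \ref{lem:nets} holds with $e_{s,N}^2=2p\,\omega(2^{s-1})$ and $\delta_N=2p\sqrt N\kappa_N$. By Cauchy condensation, \eqref{eq:series} is equivalent to $\sum_s\sqrt{2^s\omega(2^s)}<\infty$, which gives item 1.

It remains to check assumption \ref{a:conv}. A product of orthant indicators is an orthant indicator, so the total variation bound is submultiplicative. In particular $(Q-\bar Q_0)^2\in\mathcal H_{4R^2}$ for $Q\in\mathcal H_R$. With $u=\bar Q_N-\bar Q_0$, the minimizing property gives
\[
\|u\|_N^2\le\frac2N\sum_tH_t(Y_t-\mu_t)u_t-\frac1N\sum_t(H_t-1)u_t^2,
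\]
which is $O_P(N^{-1/2})$ by Theorem \ref{thm:equi}(a). For fixed $\theta$, it follows that
\[
\frac1N\sum_tH_t\{Y_t-F(\bar Q_{N,t},\theta)\}=\frac1N\sum_t\{\mu_t-F(\mu_t,\theta)\}+o_P(1).
\]
The left side is continuous and nonincreasing in $\theta$. For $\theta\ne0$, the average on the right has the sign of $-\theta$ and is bounded away from zero. So a root exists with probability tending to one, and $\theta_N=o_P(1)$. Thus $\|\bar Q_N^*-\bar Q_0\|_N=o_P(1)$. Finally, $F(Q,\theta)=e^\theta\sum_{j\ge0}(1-e^\theta)^jQ^{j+1}$ lies in $\mathcal H_{2R}$ for small $\theta$. Theorem \ref{thm:main} applies with $\Q=\mathcal H_{2R}$.

\paragraph{Part (b).} We adapt the blocked bisection used for lower bounds in online learning (Ben-David et al., 2009).

\emph{Weights.} For $s\ge0$, let $\beta_s=\omega(2^{s+3})-\omega(2^{s+4})$, and put $a_l=2^{-s}\beta_s$ for $2^s\le l<2^{s+1}$. Then
\begin{equation}\label{eq:weights}
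\sum_{l\ge j/4}a_l\le\omega(j)\quad(j\ge1),\qquad\sum_l\sqrt{a_l}=\infty.
\end{equation}
The first claim follows by telescoping. The second follows from
\[
\infty=\sum_s2^{s/2}\Big(\sum_{s'\ge s}\beta_{s'}\Big)^{1/2}\le4\sum_s\sqrt{2^s\beta_s}=4\sum_l\sqrt{a_l}.
\]
If the integers $h_k$ tend to infinity slowly enough, then for all large $k$ there is a set $\mathcal L_k$ of at most $2^{k/4}$ consecutive levels with $\sum_{\mathcal L_k}a_l\le1/h_k$ and $\sum_{\mathcal L_k}\sqrt{a_l}\ge h_k$.

\emph{Construction.} Treatments and outcomes are independent fair coins, and $\zeta_t=2A_t-1=H_t-1$. In the epoch $(2^k,2^{k+1}]$, for large $k$, put $n_l=\lfloor2^ka_l\rfloor$. Call the first $\sum_{\mathcal L_k}n_l$ of the times $2^k+h_k,2^k+2h_k,\dots$ \emph{special}. At all other times the context is an independent uniform variable.

The special times run through $l\in\mathcal L_k$ in increasing order. At level $l$ there is a current half-open interval of length $4^{-l}$, which initially has left endpoint $0$. Place $n_l$ equally spaced points in its middle half. The next $n_l$ special contexts are these points, shifted modulo one by an independent uniform variable $\Theta_k$ common to the epoch. Let $S_l$ be the sum of $\zeta_t$ over these times. The next interval is the first quarter of the current one if $S_l>0$, and the last quarter otherwise. Taking $W_{t-1}=C_t$ makes the contexts predictable.

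\emph{Item 1.} Each context is uniform. Two contexts are independent unless both are special in the same epoch. Each epoch has finitely many special times, spaced $h_k\to\infty$ apart, which gives the correlation bound.

Consider an interval of length at most $2^{-j}$. In epoch $k$, the levels $l\ge j/4$ put at most $2^k\omega(j)$ points in it, by \eqref{eq:weights}. Each level $l<j/4$ puts at most $2n_l4^l2^{-j}+2\le2n_l\omega(j)+2$ points in it. Summing over epochs gives at most $6N\omega(j)+O(N^{1/4})$ special points up to time $N$. Lemma \ref{lem:lag}, applied with the sequence $2^{-l}\le\omega(l)$, handles the other points.

\emph{Item 2.} Let $2^{k+1}\le N<2^{k+2}$, and let $u$ be the left endpoint of the final interval of epoch $k$. The arc $I^*=[u,1)+\Theta_k$ contains all the contexts of level $l$ if $S_l>0$, and none of them otherwise. So the special times of that epoch contribute $\sum_lS_l^+$ to $\sum_t\zeta_t\I(C_t\in I^*)$. This contribution has variance at most $N$. By Khintchine's inequality, its mean is at least $c\sum_l\sqrt{n_l}\ge c(2^{k/2}h_k-2^{k/4})$. Conditionally on $\Theta_k$ and on the treatments at those times, the remaining terms are bounded martingale differences, and contribute $O_P(\sqrt N)$.

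Let $\widehat I$ maximize $\M(\I_I)$ over half-open arcs $I$. We have shown that $\M(\I_{\widehat I})\ge ch_k$ with probability tending to one. Put $\delta_N=h_k^{-1/2}/4$ and $\bar Q_N=1/2+\delta_N\I_{\widehat I}\in\mathcal H_2$. As in part (a), $\theta_N=o_P(1)$. Therefore $\bar Q_N^*-1/2=\delta_N'+\delta_N''\I_{\widehat I}$, for scalars $\delta_N'=o_P(1)$ and $\delta_N''=\delta_N(1+o_P(1))$. Assumption \ref{a:conv} holds, $v_t=1/2$, and $\sqrt NM_{1,N}=O_P(1)$. However,
\[
\sqrt NM_{2,N}=-\delta_N'\M(1)-\delta_N''\M(\I_{\widehat I})\to-\infty
\]
in probability. \qed

\subsection{Proof of Theorem \ref{thm:couple}}

We build $G$ by spending a fixed budget of variance block by block. Related devices are the variance completion of Bolthausen (1982) and the stick-breaking weights of Hadad et al.\ (2021). Here the weights serve only in the proof, so the target is unchanged.

\paragraph{Embedding.} Given $\F_{t-1}$, the variable $X_t$ has mean $\mu_t$, and lies in an interval of length at most $b$ that contains $[0,1]$. So $\xi_t=X_t-\mu_t$ are martingale differences with $|\xi_t|\le b$, and $\hs\le b$. Put $S_j=\sum_{I_j}\xi_t$ and $V_j=\sum_{I_j}\xi_t^2$. Since $\bar Q_0\in\Q$, we have $V_j\ge L_j$.

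By the Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1), there are a Brownian motion $B$ and integrable stopping times $0=T_0\le\dots\le T_N$ whose increments $B(T_t)-B(T_{t-1})$ have the joint law of $(\xi_t)$. Glue this space to the data so that the increments equal $\xi_t$. Optional stopping gives $|B(s)-B(T_{t-1})|\le b$ on $[T_{t-1},T_t]$. Let $T'_j=T_{N-k_j}$ and $\tau_j=T'_j-T'_{j-1}$, and let $\mathcal G_j$ be the filtration of the embedding at time $T'_j$.

\paragraph{Construction of $G$.} Set $a_j=\tau_{j-1}/\ell_{j-1}$ if $j\ge2$ and this ratio is positive, and $a_j=1$ otherwise. Conditionally on $\mathcal G_{j-1}$,
\[
B_j(u)=a_j^{-1/2}\{B(T'_{j-1}+a_ju)-B(T'_{j-1})\}
\]
is a Brownian motion, and $u_j=\min\{\tau_j/a_j,2\ell_j,k_{j-1}\}$ is a bounded stopping time for it. Take an independent $Z_J\sim\mathcal N(0,1)$ and define, backwards,
\[
\sqrt{k_{j-1}}\,Z_{j-1}=B_j(u_j)+\sqrt{k_{j-1}-u_j}\,Z_j .
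\]
We claim that each $Z_j$ is standard normal and independent of $\mathcal G_j$. Suppose this holds for $j$. Since $u_j$ and $B_j(u_j)$ are $\mathcal G_j$-measurable,
\[
E\big[e^{\mathrm i\theta\sqrt{k_{j-1}}Z_{j-1}}\mid\mathcal G_j\big]=e^{-\theta^2k_{j-1}/2}\,e^{\mathrm i\theta B_j(u_j)+\theta^2u_j/2}.
\]
The last factor has conditional mean one given $\mathcal G_{j-1}$, by optional stopping. This proves the claim for $j-1$. Put $G=Z_0$. As $k_0=N$ and $k_J=0$, telescoping gives $\sum_t\xi_t/\hs-\sqrt NG=\sum_jE_j$, where
\[
E_j=S_j/\hs-B_j(u_j)+\big(\sqrt{k_j}-\sqrt{k_j+\ell_j-u_j}\big)Z_j.
\]

\paragraph{A good event.} Fix $i\ge1$ and $j$. Write $\ell=\ell_j$, $\varsigma^2=b^22^{1-i}$, $x=\log\{8i(i+1)N/(\epsilon\ell)\}$, $\theta=\min\{1/(2b),\sqrt{x/\ell}/\varsigma\}$ and $y=b\sqrt{2x/\ell}/\varsigma$. Outside an event of probability $8e^{-x}$,
\begin{gather}
V_j\le U_j+b^2x/2,\qquad|S_j|\le\theta V_j+x/\theta,\qquad|V_j-\tau_j|\le y\tau_j+2b^2x/y,\label{eq:good1}\\
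|Z_j|\le\sqrt{2x},\qquad|B_j(u_j)|\le2\sqrt{x\ell}.\label{eq:good2}
\end{gather}
For the first bound, $U_j-V_j=\sum_{I_j}\{2\xi_t(\mu_t-f_t)+(\mu_t-f_t)^2\}$, so Hoeffding's lemma gives $E\exp\{2(V_j-U_j)/b^2\}\le1$. For the second, the inequality $e^{v-v^2}\le1+v$ on $[-1/2,1/2]$ gives $E\exp(\pm\theta S_j-\theta^2V_j)\le1$. For the third, It\^o's formula gives
\[
V_j-\tau_j=2\sum_{t\in I_j}\int_{T_{t-1}}^{T_t}\{B(s)-B(T_{t-1})\}\,dB(s).
\]
This has quadratic variation at most $4b^2\tau_j$, and we use its exponential supermartingale with parameter $\pm y/(2b^2)$. The bounds \eqref{eq:good2} are the normal tail bound and the Brownian maximal inequality. The five failure probabilities are at most $1,2,2,1$ and $2$ times $e^{-x}$.

The sum of $8e^{-x}$ over all $i$ and $j$ equals $\epsilon$. Work on the event that all the bounds hold, and take $i=\hat\imath$. Then $x=x_j$ and $\hs\le\varsigma<\sqrt2\,\hs$.

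\paragraph{Bounding $E_j$.} Put $\eta_j=b\sqrt{x_j/\ell_j}/\hs$, $\chi_j=\rho_j+4\eta_j$ and $s_j=\tau_j/(\ell_j\hs^2)$. From $V_j\ge L_j$, \eqref{eq:good1} and $y/\eta_j\in(1,\sqrt2]$, we get
\[
|s_j-1|\le\rho_j+\eta_j^2/2+3\eta_j+\sqrt2\,\eta_j|s_j-1|.
\]
If $\chi_j\le1/3$, then $\eta_j/2+\sqrt2\chi_j\le1$, and rearranging yields $|s_j-1|\le\chi_j$. Let $\bar\chi_j=\max(\chi_{j-1},\chi_j)$, with $\chi_0=0$.

Suppose first that $\bar\chi_j\le1/3$. Then $1<j<J$, because $\eta_1,\eta_J>1$. Also $s_j/s_{j-1}\le2$ and $k_{j-1}\ge2\ell_j$. Hence $u_j=\ell_js_j/s_{j-1}$ and $S_j/\hs=\sqrt{s_{j-1}}B_j(u_j)$. Using $k_j\ge\ell_j$ and $|s_j/s_{j-1}-1|\le3\bar\chi_j$,
\[
|E_j|\le\bar\chi_j|B_j(u_j)|+\frac{|\ell_j-u_j|}{\sqrt{k_j}}|Z_j|\le(2+3\sqrt2)\bar\chi_j\sqrt{x_j\ell_j}.
\]
Suppose next that $\bar\chi_j>1/3$. By \eqref{eq:good1},
\[
|S_j|\le\theta U_j+\tfrac94bx_j+\varsigma\sqrt{x_j\ell_j}\le\hs\sqrt{x_j\ell_j}\,(1+\sqrt2+\chi_j).
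\]
Since $|\ell_j-u_j|\le\ell_j$, the other two terms of $E_j$ total at most $(2+\sqrt2)\sqrt{x_j\ell_j}$. In both cases, therefore, $|E_j|\le19\bar\chi_j\sqrt{x_j\ell_j}$.

By \eqref{eq:blocks}, $x_j\ell_j\le2x_{j-1}\ell_{j-1}$. Thus
\[
\sum_j|E_j|\le19(1+\sqrt2)\sum_j\chi_j\sqrt{x_j\ell_j}\le\sqrt N\Delta_N.\qquad\qed
\]

\subsection{Proofs of Theorem \ref{thm:first} and Corollary \ref{cor:ci}}

Put $p_j=\ell_j/N$ and $\rho_j^\circ=|\sum_{t\in I_j}v_t/(\ell_j\sigma_N^2)-1|$.

\begin{lemma}\label{lem:limit}
Suppose that assumptions \ref{a:pos} and \ref{a:hull} hold, $\bar Q_0\in\Q$, $1/\sigma_N=O_P(1)$ and $\|m-\bar Q_1\|_N+\|f-\bar Q_0\|_N=o_P(1)$. Here $\bar Q_1$ need not belong to $\Q$. Then $\hs/\sigma_N\to1$ in probability, and for fixed $\epsilon$,
\[
\Delta_N=46\sum_j\rho_j^\circ\sqrt{p_jx_j}+o_P(1).
\]
Under assumption \ref{a:var}, this is $o_P(1)$.
\end{lemma}

\begin{proof}
We have
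\[
\mathrm{Var}(X_t\mid\F_{t-1})=\mathrm{Var}(Y_t\mid\F_{t-1},A_t=d_t)/g_t+(1/g_t-1)(m_t-\mu_t)^2,
\]
which differs from $v_t$ by at most $2b|m_t-\bar Q_{1,t}|$. So for any nonrandom choice of block, $V_j-\sum_{I_j}v_t=o_P(N)$. Next, $|U_j-V_j|\le2b\sum_t|f_t-\mu_t|=o_P(N)$. Finally,
\[
0\le V_j-L_j\le2\sup_Q\sum_{t\in I_j}\xi_t(Q_t-\mu_t)=O_P(\sqrt N),
\]
by Theorem \ref{thm:equi}(a) with $\zeta_t=\xi_t\I(t\in I_j)/b$. The first two estimates also apply to the whole series. Hence $\hs^2-\sigma_N^2=o_P(1)$ and $\hat\imath=O_P(1)$.

Fix $\gamma\in(0,1/2)$. At most $1/\gamma$ blocks have $p_j\ge\gamma$. On them $\rho_j-\rho_j^\circ=o_P(1)$. Under assumption \ref{a:var} we also have $\rho_j^\circ=o_P(1)$ on them, because $\sum_{t\le sN}v_t/(N\sigma_N^2)\to s$ uniformly in $s$, by monotonicity.

On every block, $\rho_j\le b^2/\hs^2$ and $\rho_j^\circ\le b^2/\sigma_N^2$. The lengths are powers of two, each used at most four times. So the blocks with $p_j<\gamma$ contribute at most $O_P(1)\sqrt{\gamma\log(1/\gamma)}$ to either sum, with the $O_P(1)$ factor free of $\gamma$. The terms $4bx_j/\hs$ contribute $O_P(N^{-1/2}\log^2N)$. Let $\gamma\to0$.
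\end{proof}

For Theorem \ref{thm:first}, apply Theorem \ref{thm:couple} and Lemma \ref{lem:limit} with $m=\bar Q_1$, $f=\bar Q_0$ and the class $\{\bar Q_0\}$, which trivially satisfies assumption \ref{a:hull}. Then $\widehat\Psi_N-\bar\Psi(\bar Q_0)=M_{1,N}$, and $\Delta_N=o_P(1)$ for every $\epsilon$. The result follows.

In Corollary \ref{cor:ci}, coverage follows from Theorem \ref{thm:couple} and $P(|G|>z)=\alpha-\epsilon$. For the second claim, note that
\[
\sqrt N\{\widehat\Psi_N-\bar\Psi(\bar Q_0)-M_{1,N}\}=N^{-1/2}\sum_t(H_t-1)(\bar Q_{1,t}-m_t)
\]
has second moment at most $b^2E\|m-\bar Q_1\|_N^2\to0$. Together with $M_{2,N}=o_P(N^{-1/2})$ and Lemma \ref{lem:limit}, this gives $\Delta_N^*=o_P(1)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Constants here depend only on $\alpha$. The hypotheses give $\eta\le c_\alpha$ and $\epsilon\le c_\alpha^2$. For small $c_\alpha$, therefore, $q_{1-\alpha/2}\le z\le q_{1-\alpha/4}$.

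\paragraph{Part (a).} The class $\Q$ is finite-dimensional, so Lemma \ref{lem:limit} applies with $\bar Q_1=1/2$. Under $P_1$, $v_t=1/8$ and $\rho_j^\circ=0$. Under $P_2$ and for large $N$, $\sqrt8\sigma_N\le1+3\varrho\eta$ and $\rho_j^\circ\le3\varrho\min(1,2\eta/p_j)$. Also $x_j\le C+\log\{1/(\epsilon p_j)\}$ with probability tending to one. Summing over dyadic $p_j$ and using $\epsilon\le\eta$ gives $\Delta_N\le C\varrho\sqrt{\eta\log(1/\epsilon)}+o_P(1)$.

\paragraph{Part (b).} Put $D=\sqrt{\log(1/\epsilon)}/8$, $z_1=z$, $z_2=z+\varrho D\sqrt\eta$ and $y=z-2D\sqrt\eta$. For small $c_\alpha$ we have $4D\sqrt\eta\le z/2$. Let $\varphi_\eta$ be the $\mathcal N(0,1-\eta)$ density, and set
\[
\pi_2(x)=\{1-\varphi_\eta(y)/\varphi_\eta(x)\}_+,\qquad\pi_1=1-\pi_2.
\]
Both $\pi_k\varphi_\eta$ are symmetric and unimodal. So are their convolutions with the $\mathcal N(0,r_k^2\eta)$ densities. Let $\beta_k(s)$ be the mass that the $k$th convolution gives to $[-s,s]$. No other interval of length $2s$ has more mass. Suppose that intervals as in (b) exist. We first show that
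\begin{equation}\label{eq:bayes}
1-\alpha\le\beta_1(z_1)+\beta_2(z_2).
\end{equation}

Let $N_1,N_2$ be the lengths of the two phases, and let $Z_i=(N_i/2)^{-1/2}\sum A_t\,\mathrm{sign}(Y_t-1/2)$, the sum being over phase $i$. For $h\in[-K,K]^2$, define a law in $\mathcal P$ as follows. At treated times of phase $i$, the sign of $Y_t-1/2$ has mean $h_i/\sqrt{N_i/2}$. The context is $0$ in the first phase. It is $k$ throughout the second phase with probability $\pi_k(\sqrt{1-\eta}\,(Z_1-h_1))$. In our units, the target minus $1/2$ is then $\sqrt{1-\eta}\,h_1+r_k\sqrt\eta\,h_2+o(1)$, uniformly in $h$. The coverage under this law is
\[
\sum_{k=1}^2E_{P_k}\big[\Lambda_h\,\pi_k(\sqrt{1-\eta}\,(Z_1-h_1))\,\I(\text{the interval contains that target})\big],
\]
where $\Lambda_h$ is the likelihood ratio of the signs.

Under $P_k$, $Z=(Z_1,Z_2)\xrightarrow{d}\mathcal N(0,I_2)$ and $\Lambda_h-e^{h\cdot Z-|h|^2/2}=o_P(1)$. Both terms have bounded second moments, so we may replace the first by the second. For any $\gamma>0$, we may also restrict to half-lengths at most $z_k+\gamma$, at cost $o(1)$. Restricting further to $|Z|_\infty\le K'=K+\sqrt K$ costs at most $8\bar\Phi(\sqrt K)+o(1)$.

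Now average over $h\in[-K,K]^2$. We have $e^{h\cdot Z-|h|^2/2}=2\pi e^{|Z|^2/2}\varphi(Z_1-h_1)\varphi(Z_2-h_2)$. For fixed data and randomization, and large $N$, the integral over $h$ of the $k$th integrand is therefore at most $2\pi e^{|Z|^2/2}\beta_k(z_k+2\gamma)$. Since $E_{P_k}[2\pi e^{|Z|^2/2};|Z|_\infty\le K']\to(2K')^2$,
\[
1-\alpha\le(K'/K)^2\sum_k\beta_k(z_k+2\gamma)+8\bar\Phi(\sqrt K).
\]
Letting $K\to\infty$ and $\gamma\to0$ proves \eqref{eq:bayes}.

The convolution of $\varphi_\eta$ with the $\mathcal N(0,\eta)$ density gives mass $1-\alpha+\epsilon$ to $[-z,z]$. Subtract \eqref{eq:bayes} and use symmetry to obtain
\[
\epsilon\ge2\int_{-y}^y\{\varphi_\eta(x)-\varphi_\eta(y)\}\{\bar\Phi(w')-\bar\Phi(w)\}\,dx,
\qquad w=\frac{z-x}{\sqrt\eta},\quad w'=\frac{w+\varrho D}{1+\varrho}.
\]
On this range $w\ge2D$, so $0\le w'\le w-\varrho D/2$. The second factor is thus at least $\varrho D\varphi(w)/2$.

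Keep only the part where $3D\le w\le4D$. It has length $D\sqrt\eta$ and lies in $[z/2,z]$, so on it $\varphi_\eta(x)-\varphi_\eta(y)\ge cD\sqrt\eta$. Since $\varrho\eta\ge\sqrt\epsilon$, $D\ge1/8$ and $\varphi(4D)=\epsilon^{1/8}/\sqrt{2\pi}$,
\[
\epsilon\ge c\varrho\eta D^3\varphi(4D)\ge c\,\epsilon^{5/8}.
\]
This contradicts $\epsilon\le c_\alpha^2$ when $c_\alpha$ is small enough. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.
\item Bednorz, W. and Lata{\l}a, R. (2014). On the boundedness of Bernoulli processes. \emph{Ann. Math.} 180.
\item Ben-David, S., P\'al, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. \emph{COLT}.
\item Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A. and van der Laan, M. (2021a). Post-contextual-bandit inference. \emph{NeurIPS}.
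\item Bibaut, A., Petersen, M., Vlassis, N., Dimakopoulou, M. and van der Laan, M. (2021b). Sequential causal inference in a single world of connected units. arXiv:2101.07380.
\item Block, A., Dagan, Y. and Rakhlin, A. (2021). Majorizing measures, sequential complexities, and online learning. \emph{COLT}.
\item Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10.
\item Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.} 60.
\item Escanciano, J. C. (2007). Weak convergence of non-stationary multivariate marked processes with applications to martingale testing. \emph{J. Multivariate Anal.} 98.
\item Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS} 118.
\item Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. \emph{FOCS}.
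\item Hall, P. and Heyde, C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.
\item Malenica, I., Bibaut, A. and van der Laan, M. (2021). Adaptive sequential design for a single time-series. arXiv:2102.00102.
\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\item Nishiyama, Y. (2000). Weak convergence of some classes of martingales with jumps. \emph{Ann. Probab.} 28.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}.
\item Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} 161.
\item Saco, G. (2026). Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559.
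\item Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
\item Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Math.} 159.
\item van der Laan, M. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. \emph{Int. J. Biostat.} 13.
\item Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2022). Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.
\item Zhang, W. and van der Laan, M. (2025). Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. arXiv:2508.09135.
\end{list}

\end{document}
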